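# Optimal portfolios with a loan dependent credit spread: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Krekel (2002) solved the portfolio problem for logarithmic and power utility in a non-degenerate Black–Scholes market with constant coefficients, where the interest rate is a bounded step function, frequency polygon or logistic function of the investor's leverage. We give a short, self-contained proof of his results. One completed square reduces the search for the best constant portfolio to a single variable, and gives the explicit controls for step functions and polygons. One pathwise inequality shows that this portfolio is optimal among all controls with square-integrable paths. The inequality covers the logarithm and every power $\gamma<1$, $\gamma\ne0$, at once.

## 1 Introduction

In the model of Merton (1969, 1971), an investor with logarithmic or power utility keeps fixed proportions of wealth in the stocks and borrows at the savings rate. Krekel (2002) lets the rate rise with the size of the loan. He shows that a constant control remains optimal, and he computes it for step functions and frequency polygons. His computation compares quadratic problems on slabs in $\mathbb R^n$, eliminating a coordinate on the boundary hyperplanes. For power utility, he obtains optimality from the verification theorem for the Hamilton–Jacobi–Bellman (HJB) equation in Korn and Korn (2001).

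The delicate case is a negative exponent $\gamma$. The value function is then unbounded near zero wealth, so it does not satisfy the usual polynomial bound. For bounded controls there is a well-known shortcut, which factors a stochastic exponential out of the $\gamma$-th power of wealth (Kuroda and Nagai, 2002; see also Lleo and Runggaldier, 2026). For unbounded controls this exponential need not be a martingale, and for $\gamma<0$ the supermartingale inequality points the wrong way. Cheridito and Hu (2011) deal with this by making a class (D) condition part of admissibility. Nutz (2012) treats non-convex constraints through the Bellman equation for the opportunity process. Herdegen, Hobson and Jerome (2021) give an elementary verification for Merton's problem, which uses the linearity of the wealth equation. Cuoco and Liu (2000) and Ramirez and Serrano (2023) allow a concave drift, but Krekel's drift need be neither concave nor continuous.

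We apply the shortcut only while the control lies in a fixed bounded set. Outside that set the variance penalty is large enough for us to replace $\gamma$ by a positive exponent, for which the supermartingale inequality points the right way. The two parts of the control are orthogonal, so their exponentials multiply. This is Lemma 1. It needs no HJB equation, stopping times, change of measure or passage to a limit, and we know of no earlier use of this splitting. The explicit formulae come from the classical two-fund decomposition of mean-variance analysis (Merton, 1972). Our theorems carry the same numbers as Krekel's.

## 2 Model

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. The stocks have a constant drift $b\in\mathbb R^n$ and a constant volatility matrix $\sigma\in\mathbb R^{n\times n}$, with $\Sigma=\sigma\sigma'$ positive definite. An investor holding the proportions $u\in\mathbb R^n$ faces the interest rate $r(u)$, where $r$ is bounded and Borel measurable. We write $\mathbf 1=(1,\dots,1)'$.

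Fix a starting time $t\in[0,T]$ and a wealth $x>0$. A *control* is a progressively measurable $\mathbb R^n$-valued process $\pi$ with $\int_t^T|\pi|^2d\tau<\infty$ almost surely. Its wealth process solves
$$dX^\pi=X^\pi\big[\big(r(\pi)(1-\pi'\mathbf 1)+\pi'b\big)d\tau+\pi'\sigma\,dW\big],\qquad X^\pi(t)=x.$$
For $\theta>0$ put
$$M^\theta(u)=r(u)(1-u'\mathbf 1)+u'b-\tfrac\theta2|\sigma'u|^2 .$$
Since $r$ is bounded and $\Sigma$ is positive definite, $M^\theta$ is bounded above and tends to $-\infty$ as $|u|\to\infty$. The final wealth is
$$X^\pi(T)=x\exp\Big(\int_t^TM^1(\pi)\,d\tau+\int_t^T\pi'\sigma\,dW\Big).\tag{1}$$

Let $U_0(x)=\ln x$, and let $U_\gamma(x)=x^\gamma/\gamma$ for $\gamma<1$, $\gamma\neq0$. The problem is to find
$$V(t,x)=\sup_\pi E\,U_\gamma(X^\pi(T))\tag{2}$$
and a control attaining it. Krekel imposes further integrability conditions on $\pi$. Our optimal controls are constant, so the results also hold for his class, and for any other subclass containing the constants.

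In his three models $r(u)=\rho(u'\mathbf 1)$. Let $\bar r$ be the savings rate and let $-\infty=\alpha_0<1\le\alpha_1<\dots<\alpha_m=\infty$.

1. **Step function.** With $0=\lambda_0<\lambda_1<\dots<\lambda_{m-1}$,
$$\rho(s)=\bar r+\lambda_i\qquad\text{for }\alpha_i<s\le\alpha_{i+1}.\tag{3}$$

2. **Frequency polygon.** With $\mu_i\ge0$, $\mu_0=\mu_{m-1}=0$ and $r_i=\sum_{j=1}^i\mu_{j-1}(\alpha_j-\alpha_{j-1})$,
$$\rho(s)=\bar r+r_i+\mu_i(s-\alpha_i)\qquad\text{for }\alpha_i\le s<\alpha_{i+1}.\tag{4}$$
Products with the factor $\mu_0$ are read as zero. This $\rho$ is continuous.

3. **Logistic function.** With $\lambda,\alpha>0$ and $\beta\in\mathbb R$,
$$\rho(s)=\bar r+\lambda\,\frac{e^{\alpha s+\beta}}{1+e^{\alpha s+\beta}}.\tag{5}$$

For a progressively measurable process $\zeta$ with square-integrable paths and a real number $c$, write
$$I_c(\zeta)=\int_t^T\zeta'dW-\frac c2\int_t^T|\zeta|^2d\tau,\qquad \mathcal E(\zeta)=e^{I_1(\zeta)}.$$
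Thus $e^{cI_c(\zeta)}=\mathcal E(c\zeta)$. Besides (1), we use only two facts from stochastic calculus (Karatzas and Shreve, 1991, Sections 3.2 and 3.5):

- **(F1)** $E\,\mathcal E(\zeta)\le1$.
- **(F2)** If $\zeta$ is bounded, then $E\,\mathcal E(\zeta)=1$ and $E\,I_0(\zeta)=0$.

Section 3 proves the two tools and applies them to logarithmic utility. Section 4 applies them to power utility, and Section 5 concludes.

## 3 Logarithmic Utility

We first maximise $M^\theta$. Logarithmic utility needs only $\theta=1$, but Section 4 will use the other values. Define
$$v=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad q=v\,\Sigma^{-1}\mathbf 1,\qquad \bar b=q'b,\qquad h=\frac1\theta\,\Sigma^{-1}(b-\bar b\,\mathbf 1).$$
Then $q'\mathbf 1=1$ and $h'\mathbf 1=0$. The vector $q$ is the minimum variance portfolio, with drift $\bar b$ and variance $v$. For $n=1$ we have $q=1$, $h=0$, $\bar b=b$ and $v=\sigma^2$.

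**Proposition 1: Reduction to one asset and existence of the maximum**

*Let $\theta>0$ and $r(u)=\rho(u'\mathbf 1)$, and put*
$$f(s)=\rho(s)(1-s)+\bar b\,s-\tfrac\theta2vs^2 .$$
*For every $u\in\mathbb R^n$, with $s=u'\mathbf 1$,*
$$M^\theta(u)=f(s)+\tfrac\theta2|\sigma'h|^2-\tfrac\theta2|\sigma'(u-sq-h)|^2.\tag{6}$$
*The maximisers of $M^\theta$ are exactly the vectors $s^*q+h$, where $s^*$ maximises $f$. If $\rho$ is given by (3), (4) or (5), a maximiser exists.*

**Proof:** Put $w=u-sq$. Since $w'\mathbf 1=0$, we have $w'\Sigma q=0$ and $w'b=\theta w'\Sigma h$. Hence
$$M^\theta(u)=f(s)+\theta w'\Sigma h-\tfrac\theta2w'\Sigma w,$$
and completing the square gives (6). On the hyperplane $u'\mathbf 1=s$, the last term of (6) vanishes exactly at $u=sq+h$. This identifies the maximisers.

In cases (4) and (5), $f$ is continuous. In case (3) it is left continuous, and its only jumps are $(\lambda_i-\lambda_{i-1})(1-\alpha_i)\le0$ at the points $\alpha_i$. So $f$ is upper semicontinuous. As $f(s)\to-\infty$ for $|s|\to\infty$, it attains its supremum. ∎

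The next lemma contains the whole stochastic part of the proof.

**Lemma 1: Comparison with constant controls**

*Let $r$ be bounded and Borel measurable, let $\gamma<1$, and put $K=\sup_uM^{1-\gamma}(u)$. For every control $\pi$, the expected utility is well defined in $[-\infty,\infty)$, and*
$$E\,U_\gamma(X^\pi(T))\le U_\gamma\big(xe^{K(T-t)}\big).\tag{7}$$
*A constant control $u$ has expected utility $U_\gamma\big(xe^{M^{1-\gamma}(u)(T-t)}\big)$.*

**Proof:** For every $c<1$ we have
$$M^1(u)=M^{1-c}(u)-\tfrac c2|\sigma'u|^2.\tag{8}$$
By (F2), whether $\gamma$ is zero or not,
$$E\,U_\gamma\big(ye^{I_\gamma(\zeta)}\big)=U_\gamma(y)\qquad\text{for bounded }\zeta\text{ and constant }y>0.\tag{9}$$
The claim on constant controls follows from (1), (8) with $c=\gamma$, and (9).

Now fix $p\in(0,1)$ with $p\ge\gamma$. The Borel set $D=\{u:M^{1-p}(u)>K\}$ is bounded, because $M^{1-p}$ tends to $-\infty$. Given a control $\pi$, put
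$$\xi=1_{\{\pi\in D\}}\,\sigma'\pi,\qquad\eta=1_{\{\pi\notin D\}}\,\sigma'\pi .$$
Then $\xi$ is bounded and $\xi'\eta=0$. Using (8) with $c=\gamma$ on $D$ and with $c=p$ off $D$, we get
$$M^1(\pi)\le K-\tfrac\gamma2|\xi|^2-\tfrac p2|\eta|^2 .$$
Put $k=xe^{K(T-t)}$ and $Y=ke^{I_\gamma(\xi)}$. Then (1) gives $X^\pi(T)\le Ye^{I_p(\eta)}$.

Since $\gamma\le p$, we have for $y>0$ and for $z$ of either sign
$$U_\gamma(ye^z)-U_\gamma(y)=y^\gamma\int_0^ze^{\gamma a}\,da\le y^\gamma\int_0^ze^{pa}\,da=\frac{y^\gamma}{p}\,(e^{pz}-1).$$
Take $y=Y$ and $z=I_p(\eta)$, and note that $\mathcal E(\gamma\xi)\mathcal E(p\eta)=\mathcal E(\gamma\xi+p\eta)$ because $\xi'\eta=0$. As $U_\gamma$ is increasing, we obtain
$$U_\gamma(X^\pi(T))\le U_\gamma(Y)+\frac{k^\gamma}{p}\Big(\mathcal E(\gamma\xi+p\eta)-\mathcal E(\gamma\xi)\Big).\tag{10}$$
All terms on the right are integrable. By (9), $E\,U_\gamma(Y)=U_\gamma(k)$. By (F1) and (F2), the bracket has expectation at most zero. This proves (7). ∎

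**Theorem 1: Verification with logarithmic utility**

*Let $\gamma=0$ and let $\rho$ be given by (3), (4) or (5). Then $M^1$ has a maximiser. For every maximiser $u^*$, the control $\pi^*\equiv u^*$ is optimal in (2), and*
$$V(t,x)=\ln x+M^1(u^*)(T-t).$$

**Proof:** A maximiser exists by Proposition 1. By Lemma 1 it attains the bound (7). ∎

It remains to maximise the scalar function $f$. Let $J_i=[\alpha_i,\alpha_{i+1}]\cap\mathbb R$ for $i=0,\dots,m-1$, and let
$$[z]_i=\max\big(\alpha_i,\min(\alpha_{i+1},z)\big)$$
be the point of $J_i$ nearest to $z$. A strictly concave parabola with apex at $z$ takes its maximum over $J_i$ at $[z]_i$.

### 3.1 Step function

**Theorem 2: Optimal portfolios with step functions and logarithmic utility**

*Let $\rho$ be given by (3) and let $\theta>0$. For $i=0,\dots,m-1$ put*
$$f_i(s)=(\bar r+\lambda_i)(1-s)+\bar b\,s-\tfrac\theta2vs^2,\qquad s_i=\Big[\frac{\bar b-\bar r-\lambda_i}{\theta v}\Big]_i .$$
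*If the index $j$ maximises $f_i(s_i)$, then $u^*=s_jq+h$ maximises $M^\theta$. For $\theta=1$, the control $\pi^*\equiv u^*$ is optimal for logarithmic utility.*

**Proof:** The fraction is the apex of $f_i$, so $s_i$ maximises $f_i$ on $J_i$. On $J_i$ we have $f_i\le f$. Indeed, the two functions agree there except possibly at $\alpha_i$, $i\geq1$, where $f-f_i=(\lambda_i-\lambda_{i-1})(\alpha_i-1)\ge0$. Every real $s$ lies in some $J_i$ with $f(s)=f_i(s)$, and then
$$f(s)=f_i(s)\le f_i(s_i)\le f_j(s_j)\le f(s_j).\tag{11}$$
So $s_j$ maximises $f$. Now apply Proposition 1 and Theorem 1. ∎

**Example 1**

Take two stocks with $b=(0.14,\,0.10)'$ and $\Sigma=\operatorname{diag}(0.08,\,0.08)$. Let the rate be 5% for $s\le1$ and 7% for $s>1$. For $\theta=1$ we find $q=(\frac12,\frac12)'$, $h=(\frac14,-\frac14)'$, $\bar b=0.12$ and $v=0.04$. The candidates $s_0=1$ and $s_1=1.25$ have the values $0.1$ and $0.10125$. Hence $u^*=(0.875,\,0.375)'$.

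### 3.2 Frequency polygon

**Theorem 3: Optimal portfolios with polygons and logarithmic utility**

*Let $\rho$ be given by (4) and let $\theta>0$. For $i=0,\dots,m-1$ put*
$$f_i(s)=\big(\bar r+r_i+\mu_i(s-\alpha_i)\big)(1-s)+\bar b\,s-\tfrac\theta2vs^2,$$
$$s_i=\Big[\frac{\bar b-\bar r-r_i+\mu_i(1+\alpha_i)}{\theta v+2\mu_i}\Big]_i .$$
*If the index $j$ maximises $f_i(s_i)$, then $u^*=s_jq+h$ maximises $M^\theta$. For $\theta=1$, the control $\pi^*\equiv u^*$ is optimal for logarithmic utility.*

**Proof:** We have $f_i''=-(\theta v+2\mu_i)<0$, and the fraction is the zero of $f_i'$. By continuity of $\rho$, $f=f_i$ on all of $J_i$. So (11) holds again, and Proposition 1 and Theorem 1 apply. ∎

**Remark 1**

For $n>1$, Krekel writes the candidates $u_i=s_iq+h$ in another form, which is recovered as follows. Let $M_i$ be $M^\theta$ with $\rho$ replaced by its $i$-th affine piece. Identity (6) is purely algebraic, so it also holds for $M_i$ and $f_i$. Hence $u_i$ is the unique maximiser of $M_i$ on the slab $\{u:u'\mathbf 1\in J_i\}$, and comparing the values $M_i(u_i)$ is the same as comparing the values $f_i(s_i)$.

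If the apex of $f_i$ lies in $J_i$, then $u_i$ is the unconstrained maximiser of $M_i$. In cases (3) and (4) respectively, it equals
$$(\theta\Sigma)^{-1}\big(b-(\bar r+\lambda_i)\mathbf 1\big)\quad\text{and}\quad(\theta\Sigma+2\mu_i\mathbf 1\mathbf 1')^{-1}\big(b-(\bar r+r_i-\mu_i(1+\alpha_i))\mathbf 1\big).$$

Otherwise $s_i$ is the endpoint of $J_i$ nearer to the apex. Put $\sigma^*_{kl}=\sigma_{kl}-\sigma_{nl}$ and $b^*_k=b_k-b_n$ for $k<n$ and $l\le n$, and let $\sigma_n$ be the last row of $\sigma$. The matrix $\sigma^*$ has full row rank because $\sigma$ is invertible. If $y$ denotes the first $n-1$ coordinates of $u_i$, then $\sigma'u_i=(\sigma^*)'y+s_i\sigma_n'$. Subtracting the last row of the identity $\theta\Sigma u_i=b+(\theta vs_i-\bar b)\mathbf 1$ from the other rows gives
$$y=\tfrac1\theta\big(\sigma^*(\sigma^*)'\big)^{-1}\big(b^*-\theta s_i\,\sigma^*\sigma_n'\big).$$

These are Krekel's formulae, with two misprints corrected. The matrix $\sigma^*$ has size $(n-1)\times n$, and the signs of $r_i$ and $\mu_i$ in the unconstrained maximiser are those required by his equation (17).

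### 3.3 Logistic function

In case (5), $f$ is smooth. By Proposition 1, $M^\theta$ is maximised by $u^*=s^*q+h$, where $s^*$ is a root of
$$\rho'(s)(1-s)-\rho(s)+\bar b-\theta vs=0\tag{12}$$
with the largest value of $f$. For $\theta=1$ this is the optimal control. The equation is scalar for any number of stocks.

## 4 Power Utility

Proposition 1 and Lemma 1 were proved for all $\theta>0$ and $\gamma<1$, so no further argument is needed.

**Theorem 4: Verification with power utility**

*Let $\gamma\in(-\infty,0)\cup(0,1)$ and let $\rho$ be given by (3), (4) or (5). Then $M^{1-\gamma}$ has a maximiser. For every maximiser $u^*$, the control $\pi^*\equiv u^*$ is optimal in (2), and*
$$V(t,x)=\frac{x^\gamma}{\gamma}\exp\big(\gamma M^{1-\gamma}(u^*)(T-t)\big).$$

**Proof:** A maximiser exists by Proposition 1 with $\theta=1-\gamma$. By Lemma 1 it attains the bound (7). ∎

In the logistic case, $u^*$ is found from (12) with $\theta=1-\gamma$. The other two cases are explicit.

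### 4.1 Step function

**Theorem 5: Optimal portfolios with step functions and power utility**

*Let $\gamma\in(-\infty,0)\cup(0,1)$ and let $\rho$ be given by (3). The vector $u^*$ of Theorem 2, computed with $\theta=1-\gamma$, is an optimal constant control in (2).*

**Proof:** It maximises $M^{1-\gamma}$ by Theorem 2, so Theorem 4 applies. ∎

**Example 2**

In the market of Example 1 the two apexes are $1.75/\theta$ and $1.25/\theta$. For $-0.75\le\gamma\le-0.25$ we therefore get $s_0=s_1=1$, and the investor neither saves nor borrows. For $\gamma=-0.5$ the optimal control is $(\frac23,\frac13)'$.

### 4.2 Frequency polygon

**Theorem 6: Optimal portfolios with polygons and power utility**

*Let $\gamma\in(-\infty,0)\cup(0,1)$ and let $\rho$ be given by (4). The vector $u^*$ of Theorem 3, computed with $\theta=1-\gamma$, is an optimal constant control in (2).*

**Proof:** It maximises $M^{1-\gamma}$ by Theorem 3, so Theorem 4 applies. ∎

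## 5 Conclusions

**Optimal control for other dependencies**

Lemma 1 does not use the shape of $r$. For every bounded Borel rate and every $\gamma<1$ it gives
$$V(t,x)=U_\gamma\Big(x\exp\big((T-t)\sup_uM^{1-\gamma}(u)\big)\Big),$$
even when the supremum is not attained.

Stability under approximation of the rate, which Krekel discusses for polygons, follows from this formula. Let a uniformly bounded sequence of Borel rates converge to $r$ uniformly on compact sets. Outside one sufficiently large closed ball, each of the associated functions $M^{1-\gamma}$ is smaller than its value at the origin. On that ball they converge uniformly. Hence their suprema converge, and so do the value functions. If $r$ is continuous, every limit point of a sequence of maximisers is a maximiser for $r$. If that maximiser is also unique, the optimal constant controls converge to it.

**Closing remarks**

Krekel's six theorems rest on the identity (6) and the inequality (10). The identity removes the distinction between one stock and several. The inequality treats logarithmic, positive power and negative power utility together, and it asks no more of a control than that the integrals in (1) exist.
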